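# Inference in Hybrid Polytrees: A Universal Network and a Pseudo-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Lerner and Parr proved that approximate inference in Conditional Linear Gaussian (CLG) networks is NP-hard, even in polytrees where each continuous variable has at most one discrete ancestor. We show that one fixed, time-invariant chain of this kind is as hard as all CLG networks together. Its offsets are 0, its noise variances are 1 and its coefficients are ±1. Every discrete query, in every CLG of any topology, reduces with exponentially small error to a single query in this chain. The instance is carried entirely by the evidence. In particular, approximate inference in the chain is $\mathrm{P}^{\mathrm{NP}}$-hard under many-one reductions, and high-precision inference is #P-hard.

The reduction uses numerically large evidence, and we show that this cannot be avoided. We give a deterministic algorithm for all CLG polytrees that attains relative error $\epsilon$ in time polynomial in the input length, in $\log(1/\epsilon)$, and in the size of the offsets and evidence relative to the noise. Unless P=NP, this refutes the strong NP-hardness of approximation that Lerner and Parr sketched for polytrees. We prove that strong NP-hardness does hold once the graph has a single loop.

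## 1 Introduction

Many stochastic systems combine continuous quantities with discrete events, such as a tracked vehicle that changes its maneuver or a plant in which a valve fails. *Conditional linear Gaussian (CLG)* Bayesian networks [9] are the standard model for such systems, and Switching Kalman Filters are their best known dynamic form. Many inference algorithms have been proposed for them; see [16] for a survey.

For discrete networks, inference is NP-hard [2], NP-hard to approximate [3] and #P-hard [15], but it is easy in polytrees. Lerner and Parr [10] showed that polytrees are not easy for CLGs. Their main theorem states that approximating a discrete posterior within any constant absolute error below 0.5 is NP-hard, even if the discrete variables are binary and each continuous variable has at most one discrete ancestor. To our knowledge, this has remained the strongest published worst-case result for CLG polytrees. It leaves open whether these networks are any easier than general CLGs. It also leaves open whether the hardness needs unusual parameters, since the reduction writes a Subset Sum instance into the offsets and uses variances with exponentially large ratios. Related hardness results also place the instance in the model: in logical constraints for weighted model integration on trees [19], and in the measurement vectors for sign recovery (see the discussion in [18]).

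The first part of this paper answers both questions. We take the chain used by Lerner and Parr and fix all of its parameters, identically at every step. We prove that this chain is *universal*: suitable evidence makes it reproduce the discrete posterior of any given CLG. The notion is analogous to the universal spin models of De las Cuevas and Cubitt [4], where the couplings are chosen to suit the target. Here only the length of the chain and the observed values are chosen.

The second part gives an algorithm for arbitrary CLG polytrees, which shows that their hardness requires large numbers. It passes messages consisting of a few reweighted Gaussians. Mahalanabis and Štefankovič [12] used message passing with rounded precision matrices for a subset selection problem in Gaussian models, at a cost polynomial in $1/\epsilon$ and the condition number. Our cost is polynomial in $\log(1/\epsilon)$ and needs no bound on the condition number. We obtain it by combining local Taylor expansions, as in the fast Gauss transform [6], with Carathéodory recombination, as used by Litterer and Lyons [11]. The restriction to polytrees is sharp, because we show that one extra edge restores hardness with small numbers.

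## 2 Preliminaries

A CLG is a Bayesian network over discrete variables and real scalar variables. The parents of a discrete variable are discrete. A continuous variable $X$ with continuous parents $Y_1,\dots,Y_k$ and discrete parents $\boldsymbol D$ has the conditional probability distribution (CPD)

$$P(X\mid \boldsymbol y,\boldsymbol d)=Normal\Big(a_{\boldsymbol d,0}+\sum_{j=1}^k a_{\boldsymbol d,j}y_j,\ \sigma^2_{\boldsymbol d}\Big).$$

We call $a_{\boldsymbol d,0}$ the *offset* and the other $a_{\boldsymbol d,j}$ the *coefficients*. The *residual* of $X$ is $(X-a_{\boldsymbol d,0}-\sum_j a_{\boldsymbol d,j}Y_j)/\sigma_{\boldsymbol d}$. The network is a *polytree* if its graph has no undirected cycle.

Throughout, CPDs are explicit tables, variances are positive, and parameters and observed values are rationals written in binary. The evidence $\boldsymbol e$ fixes some discrete and some continuous variables, and has positive likelihood. We write $L$ for the bit length of the network and evidence. A *query* asks for $P(B=b\mid\boldsymbol e)$, where $B$ is discrete.

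Following [10], a *hypothesis* $\delta$ is an instantiation of all the discrete variables. We consider only hypotheses that agree with the discrete evidence. Given $\delta$, the observed continuous variables are Gaussian with some mean $\mu_\delta$ and positive definite covariance $\Sigma_\delta$. If their observed value is $y$, the *weight* of $\delta$ is

$$W(\delta)=P(\delta)\,\det(2\pi\Sigma_\delta)^{-1/2}\exp\!\Big(-\tfrac12(y-\mu_\delta)^T\Sigma_\delta^{-1}(y-\mu_\delta)\Big).\tag{1}$$

The quantities $P(\delta)$, $\mu_\delta$ and $\Sigma_\delta$ are rational and computable in polynomial time. The likelihood of the evidence is $\sum_\delta W(\delta)$, and the posterior is proportional to $W$. Distances between distributions are in total variation.

## 3 Universality of a simple CLG

The network $\mathcal N_n$ is shown in Fig. 1. Its discrete variables $A_1,\dots,A_n$ are independent and uniform on $\{-1,1\}$, and its continuous variables have the CPDs

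$$P(X_i)=Normal(0,1)\qquad(0\le i\le n),$$

$$P(Z_i\mid X_{i-1},X_i,A_i)=Normal\big(A_i(X_i-X_{i-1}),\,1\big)\qquad(1\le i\le n).$$

```
X_0       X_1       X_2   ...   X_(n-1)     X_n
   \     /   \     /                 \     /
     Z_1       Z_2        ...          Z_n
      |         |                       |
     A_1       A_2                     A_n
```

Figure 1: The network $\mathcal N_n$. Every arc points into a $Z_i$.

This is a polytree in which each continuous variable has at most one discrete ancestor. We observe $Z=z$ for an integer vector $z$. To break the global sign symmetry we also observe $A_1=1$, which amounts to removing the first switch. The query is always

$$p(z)=P(A_n=1\mid A_1=1,\ Z=z).$$

Before simulating general CLGs, we simulate a simpler problem. Given integers $s_1,\dots,s_m$, call $\tau\in\{-1,1\}^m$ a *best split* if $\tau_1=1$ and $\tau$ minimizes $|\sum_i\tau_is_i|$.

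**Theorem 1** *Given integers $s_1,\dots,s_m$ of at most $\ell$ bits each and an integer $k\ge1$, one can compute in polynomial time a vector $z\in\mathbb Z^{3m}$ with the following property. In $\mathcal N_{3m}$, the distribution of $(A_3,A_6,\dots,A_{3m})$ given $A_1=1$ and $Z=z$ is within $2^{-k}$ of the uniform distribution on best splits. The entries of $z$ have $O(m+\ell+\log k)$ bits.*

**Proof:** Let $n=3m$ and $K=2(n+k)$. Let $T$ be the $n\times n$ tridiagonal matrix with 3 on the diagonal and $-1$ beside it. Its eigenvalues lie in $[1,5]$. Given $A=a$, the variable $a_iZ_i$ is $X_i-X_{i-1}$ plus independent unit noise. Thus the entrywise product $a\circ Z$ is centered Gaussian with covariance $T$, and

$$P(a\mid z)\propto e^{-Q(a)/2},\qquad Q(a)=(a\circ z)^TT^{-1}(a\circ z).$$

We divide the positions into blocks of three, where block $i$ has center $c_i=3i-1$. The evidence will have a large part, which forces the three signs in each block to agree, and a smaller part, which sets the interactions between blocks.

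We first need the classical product form of the inverse of a tridiagonal matrix [13]. Define $f_0=0$, $f_1=1$ and $f_{j+1}=3f_j-f_{j-1}$. Put $g_j=f_{n+1-j}$ and $\Delta=f_{n+1}\ge1$. Since $f$ and $g$ obey the same recurrence, $f_{j+1}g_j-f_jg_{j+1}$ does not depend on $j$. Evaluating it at $j=0$, and then applying the recurrence once more, gives

$$f_{j+1}g_j-f_jg_{j+1}=\Delta,\qquad f_{j+1}g_{j-1}-f_{j-1}g_{j+1}=3\Delta.\tag{2}$$

Multiplying by $T$, and using the first identity with $f_0=g_{n+1}=0$, verifies that

$$(T^{-1})_{ij}=(T^{-1})_{ji}=f_ig_j/\Delta\qquad(i\le j).\tag{3}$$

Let $u_j$ be the $j$th unit vector, and let $h=f-g$. For block $i$, with $c=c_i$, define

$$r_i=Ks_i\,(h_{c+1}u_{c-1}-h_{c-1}u_{c+1}).$$

Then $\langle r_i,h\rangle=0$, so by (2),

$$\langle r_i,g\rangle=\langle r_i,f\rangle=Ks_i(f_{c+1}g_{c-1}-f_{c-1}g_{c+1})=3\Delta Ks_i.$$

For $i<j$ the support of $r_i$ lies to the left of that of $r_j$. Hence (3) gives

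$$r_i^TT^{-1}r_j=\langle r_i,f\rangle\langle r_j,g\rangle/\Delta=9\Delta K^2s_is_j.$$

It follows that there is a constant $C$ such that, for all $\tau\in\{-1,1\}^m$,

$$\Big(\sum_i\tau_ir_i\Big)^TT^{-1}\Big(\sum_i\tau_ir_i\Big)=C+9\Delta K^2\Big(\sum_i\tau_is_i\Big)^2.\tag{4}$$

We now choose the evidence. Let $r=\sum_ir_i$, $R=\|r\|_1$ and $M=3(R+K)$, and set

$$z=r+M\sum_iTu_{c_i}.$$

The second term is the pattern $(-M,3M,-M)$ repeated on every block. Since $f_j\le3^j$, the entries of $z$ have the stated length.

Fix any $a\in\{-1,1\}^n$, and put

$$\tau_i=a_{c_i},\qquad w=M\sum_i\tau_iu_{c_i},\qquad y=a\circ z-Tw.$$

The vector $y$ vanishes at every center. At a position $j=c_i\pm1$ it equals

$$y_j=a_j\langle r,u_j\rangle+M(\tau_i-a_j).$$

In particular $w^Ty=0$, and therefore

$$Q(a)=w^TTw+2w^Ty+y^TT^{-1}y=3mM^2+y^TT^{-1}y.$$

Call $a$ *coherent* if it is constant on each block. If $a$ is coherent, then $y=\sum_i\tau_ir_i$, so $y^TT^{-1}y$ is given by (4) and is at most $R^2$. If $a$ is not coherent, then some $|y_j|\ge2M-R\ge M$, so $y^TT^{-1}y\ge M^2/5\ge R^2+K$.

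Among the vectors with $a_1=1$, the minimizers of $Q$ are therefore exactly the coherent vectors whose $\tau$ is a best split. Every other vector exceeds the minimum by at least $K$. The posterior gives equal mass to the minimizers, and total mass at most $2^ne^{-K/2}\le2^{-k}$ to the other vectors. Finally, $a_{3i}=\tau_i$ whenever $a$ is coherent. ∎

To pass from splits to other problems we use the standard encoding of gates by the digits of one integer equation. Reductions of this kind for optimization problems go back to Krentel [8]. We include the proof because we need a bijection between optimal solutions. A *wire* of a circuit is an input or the output of a gate.

**Lemma 2** *Suppose a circuit of NAND gates with $N$ wires computes a nonnegative integer $F(x)$ in binary, on $\ell\le N$ output wires. One can compute in polynomial time integers $s_1,\dots,s_m$ of $O(N)$ bits each, with $N<m\le2N+1$, whose best splits are in bijection with the maximizers of $F$. Under the bijection, each wire has the value $(1+\tau_i)/2$ for a fixed index $i$. Any one chosen wire can be given the index $m$.*

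**Proof:** Take one bit for each wire and one slack bit for each gate. If gate $j$ has inputs $\alpha,\beta$, output $\gamma$ and slack $\sigma$, let

$$\rho_j=\alpha+\beta+2\gamma-\sigma-2.$$

The gate is evaluated correctly iff $\alpha+\beta+2\gamma\in\{2,3\}$. This holds iff $\rho_j=0$ for some value of the slack, which is then unique. Since $|\rho_j|\le3$, the integer $\Lambda=\sum_j4^j\rho_j$ vanishes iff every $\rho_j$ does. So the assignments with $\Lambda=0$ are in bijection with the inputs $x$.

Let $\hat F\in[0,2^\ell)$ be the number written on the output bits, and set

$$\Phi=2^{\ell+2}\Lambda+2^\ell-\hat F.$$

If $\Lambda=0$, then $\Phi=2^\ell-F(x)\in[1,2^\ell]$. Otherwise $|\Phi|>2^\ell$. Thus the minimizers of $|\Phi|$ correspond to the maximizers of $F$. Number the bits $2,\dots,m$ in any order and write bit $i$ as $(1+\tau_i)/2$. Then $2\Phi=s_1+\sum_{i\ge2}s_i\tau_i$ for integers $s_i$ of $O(N)$ bits. ∎

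We can now prove the main result. The remaining difficulty is that the weights (1) may be doubly exponentially small, and we cannot compute the largest one in order to rescale them. We let the maximization find it.

**Theorem 3** *Given any CLG, of any topology, with evidence $\boldsymbol e$, a query $B=b$ and an integer $k\ge1$, one can compute in time polynomial in $L$ and $k$ an integer $n$ and a vector $z\in\mathbb Z^n$ such that*

$$|\,p(z)-P(B=b\mid\boldsymbol e)\,|\le2^{-k}.$$

*Moreover, the joint posterior of a designated set of the $A_i$, read as the binary code of a hypothesis, is within $2^{-k}$ of the posterior over hypotheses in the given CLG.*

**Proof:** Give each hypothesis one $L$-bit code, and set $W=0$ on all other strings. We can decide whether $W(\delta)>0$ by computing $P(\delta)$.

When $W(\delta)>0$, equation (1) expresses $\ln W(\delta)$ through a rational number, logarithms of rational numbers and a multiple of $\ln2\pi$. All these rationals have polynomial length. So $|\log_2W(\delta)|\le2^{\mathrm{poly}(L)}$, and $\log_2W(\delta)$ can be computed to absolute error $2^{-j}$ in time polynomial in $L$ and $j$.

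Let $K=L+k+3$. For $W(\delta)>0$ we can therefore compute, deterministically and in polynomial time:

- an integer $h(\delta)$ with $2^{h(\delta)-2}\le W(\delta)\le2^{h(\delta)}$;
- for a given integer $h\ge h(\delta)$, an integer $N(\delta,h)\in[0,2^K]$ with $|N(\delta,h)-2^{K-h}W(\delta)|\le1$.

For the second item, first approximate the exponent $K-h+\log_2W(\delta)$, which is at most $K$. Return 0 if the approximation is below $-2$, and otherwise exponentiate numerically and round.

Consider triples $(\delta',\delta,j)$, where $j$ is a $K$-bit nonnegative integer. Call a triple *valid* if

$$W(\delta')>0,\quad W(\delta)>0,\quad h(\delta)\le h(\delta'),\quad j<N(\delta,h(\delta')).$$

Fix an integer $H_0=2^{\mathrm{poly}(L)}$ larger than every $|h(\delta)|$. Define $F=H_0+h(\delta')$ on valid triples and $F=0$ on the others. Since $F$ is computable in polynomial time, we can construct a circuit for it in polynomial time. We add a wire that indicates whether $B=b$ in $\delta$.

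Let $H=\max_\delta h(\delta)$. If $h(\delta')=H$, then $N(\delta',H)\ge2^{K-2}-1>0$, so $(\delta',\delta',0)$ is valid. Hence the set of maximizers of $F$ is the product

$$\{\delta':h(\delta')=H\}\times\{(\delta,j):j<N(\delta,H)\},$$

where only hypotheses of positive weight occur. In a uniformly random maximizer, $\delta$ has probability proportional to $N(\delta,H)$.

The true posterior is proportional to $v(\delta)=2^{K-H}W(\delta)$. The distance between the two normalized distributions is at most

$$\frac{\sum_\delta|N(\delta,H)-v(\delta)|}{\sum_\delta v(\delta)}\le\frac{2^L}{2^{K-2}}=2^{-k-1}.$$

Now apply Lemma 2 with the indicator wire last, and then Theorem 1 with $k+1$ in place of $k$. The designated variables are the $A_{3i}$ that correspond to the input wires of $\delta$. ∎

It is worth noting how regular the chain is. Each $Z_i$ has the prior $Normal(0,3)$, and the observations before any position are independent of those after it. Under every hypothesis the covariance of $Z$ has condition number at most 5. The chain is also a time-invariant Switching Kalman Filter with state $(X_i,X_{i-1})$, whose dynamics do not switch and forget the state in two steps. The query $p(z)$ is the filtered probability of the current mode. Thus stability, rapid mixing and good conditioning do not, by themselves, make worst-case inference any easier than it is in an arbitrary CLG.

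**Corollary 4** *The following hold when the only input is $z\in\mathbb Z^n$.*

*(a) Distinguishing $p(z)\ge1-2^{-n}$ from $p(z)\le2^{-n}$ is $\mathrm P^{\mathrm{NP}}$-hard under many-one reductions. In particular, unless P=NP, no polynomial time algorithm has absolute error below $\frac12-2^{-n}$.*

*(b) Computing $p(z)$ within $2^{-n}$ is #P-hard. If a rational threshold is also given, deciding whether $p(z)$ exceeds it is PP-hard.*

*(c) Under the Exponential Time Hypothesis, there is a $c>0$ such that no algorithm computes $p(z)$ within $1/3$ in time $O\big((2^n\|z\|_2)^c\big)$.*

**Proof:** By Lemma 2 and Theorem 1, we can make $p(z)$ lie within $2^{-k}$ of the fraction of maximizers of a circuit at which a chosen wire is 1. The length $n$ is linear in the size of the circuit and does not depend on $k$. Let $\varphi$ be a Boolean formula in $x_1,\dots,x_v$.

(a) Deciding whether the lexicographically largest satisfying assignment of $\varphi$ exists and has $x_v=1$ is $\mathrm P^{\mathrm{NP}}$-complete under many-one reductions [8]. Take $F(x)=\varphi(x)(1+\sum_i2^{v-i}x_i)$, the wire $\varphi(x)\wedge x_v$, and $k=n$. The fraction is 1 on positive instances and 0 on negative ones.

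(b) Take $F$ constant, the wire $\varphi(x)$, and $k=n$. The fraction is $\#\varphi/2^v$, and $n\ge v+3$. So an estimate of $p(z)$ within $2^{-n}$ determines $\#\varphi$. Also, $p(z)>\frac12+2^{-v-1}$ iff a strict majority of assignments satisfy $\varphi$, which is the standard PP-complete problem.

(c) Let $\varphi$ be a 3-CNF with $u$ clauses. Take $F=\varphi$, the wire $\varphi(x)$, and $k=3$. Then $p(z)\ge7/8$ if $\varphi$ is satisfiable, and $p(z)\le1/8$ otherwise. Both $n$ and $\log\|z\|_2$ are $O(u+v)$. By [7], the hypothesis implies that for some $c'>0$, 3-SAT cannot be solved in time $O(2^{c'(u+v)})$. ∎

Part (a) contains the main theorem of [10]. It also gives a comparison with discrete networks of arbitrary topology, for which exact threshold queries are in PP (see [14]). Even coarse approximation in $\mathcal N_n$ does not many-one reduce to such queries unless $\mathrm P^{\mathrm{NP}}\subseteq\mathrm{PP}$, an inclusion that fails relative to an oracle [1].

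We end this section with strong NP-hardness, that is, hardness when all numbers are small, including the evidence. Section 4 will show that approximate inference in polytrees is easy in that case. One loop is enough to change this.

**Theorem 5** *For every fixed $k\ge2$, it is NP-hard to distinguish a posterior probability of at least $1-2^{-k}$ from one of at most $2^{-k}$ in CLGs whose graph has exactly one undirected cycle. This holds even if the discrete variables are binary, each continuous variable has at most one discrete ancestor, all offsets and observed values are 0, all noise variances are 1, and the coefficients are polynomially bounded integers.*

**Proof:** We reduce from Exact Cover by 3-Sets, through its usual encoding as Subset Product [5]. Let the sets be $S_1,\dots,S_m\subseteq\{1,\dots,u\}$. Let $q_0=2,q_1,\dots,q_u$ be the first $u+1$ primes, and put $t_0=2$ and $t_i=\prod_{j\in S_i}q_j$. An exact cover exists iff some $a\in\{0,1\}^{m+1}$ satisfies

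$$\prod_{i=0}^mt_i^{a_i}=\prod_{j=0}^uq_j.\tag{5}$$

Every solution of (5) has $a_0=1$. Let $t$ be the largest of the $t_i$ and $q_j$, which is polynomial in $u$. Set

$$N=m+u+2,\qquad G=(3t)^N,\qquad J=2^{m+k}G,\qquad\ell=\lceil\log_2J\rceil+1.$$

A *doubling chain* starts with a standard Gaussian, and each later node is twice its parent plus unit noise. Its $j$th node has variance $V_j=(4^j-1)/3$, so $4^{j-1}\le V_j<1+V_j\le4^j$. Let $X_0,\dots,X_{N-1}$ be the ends of disjoint doubling chains of length $2\ell$, and write $V=V_{2\ell}$ and $X_N=X_0$. Let $X'$ be the end of another such chain, of length $\ell$.

Take independent uniform bits $A_0,\dots,A_m$ and add the following leaves, all observed to be 0:

$$Z_i\sim Normal(t_i^{A_i}X_i-X_{i+1},1)\qquad(0\le i\le m),$$

$$Z_{m+1+j}\sim Normal(X_{m+1+j}-q_jX_{m+2+j},1)\qquad(0\le j\le u),$$

$$Y\sim Normal(A_0X',1).$$

The only cycle is $X_0,Z_0,X_1,\dots,Z_{N-1},X_0$, and the network meets the other stated restrictions.

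Given $A=a$, we have $Z=C_aX+\text{noise}$, where $C_a$ is a cyclic bidiagonal integer matrix of norm at most $2t$. Its determinant is the left side of (5) minus the right side. The covariance of $Z$ is $I+VC_aC_a^T$. Hence $W(a)$ is proportional to $\theta^{a_0}\omega(a)$, where

$$\theta=(1+V_\ell)^{-1/2},\qquad\omega(a)=\det(V^{-1}I+C_aC_a^T)^{-1/2}.$$

Every eigenvalue of $V^{-1}I+C_aC_a^T$ is at most $9t^2$, so $\omega(a)\ge1/G$ for all $a$. If (5) fails, then $|\det C_a|\ge1$, so $\omega(a)\le1$. If (5) holds, then one eigenvalue is $1/V$, so $\omega(a)\ge\sqrt V/G$. Our choice of $\ell$ gives $\theta\le2^{1-\ell}\le1/J$ and $\theta\sqrt V\ge2^{\ell-1}\ge J$.

Consider the posterior odds of $A_0=1$ against $A_0=0$. If there is no exact cover, they are at most $\theta\,2^mG\le2^{-k}$. If there is one, they are at least $\theta\sqrt V/(2^mG)\ge2^k$. ∎

## 4 An Approximate Inference Algorithm

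### 4.1 The size of the numbers

For a continuous variable $X$ and an instantiation $\boldsymbol d$ of its discrete parents, let $R_{X,\boldsymbol d}$ be the value of its residual when the observed continuous variables take their observed values and the hidden ones are 0. Define

$$E=1+\Big\lceil\sum_X\max_{\boldsymbol d}R_{X,\boldsymbol d}^2\Big\rceil.$$

For $\mathcal N_n$ with integer evidence, $E=1+\|z\|_2^2$. In general, $E$ is polynomially bounded whenever the offsets, coefficients, inverse variances and observed values are. The coefficients of hidden parents do not enter $E$ at all.

**Theorem 6** *There is a deterministic algorithm that, given a CLG polytree, evidence, a query and $\epsilon\in(0,1)$, computes the likelihood of the evidence and the posterior probability of the query with relative error at most $\epsilon$. Its bit complexity is polynomial in $L$, $E$ and $\log(1/\epsilon)$.*

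The theorem allows any in-degree and any number of discrete ancestors. Its proof occupies Sections 4.2 and 4.3. A posterior is a ratio of two likelihoods with the same $E$, so we describe how to compute a likelihood.

### 4.2 Messages as lists of hypotheses

We first build a clique tree in which every separator has at most one continuous variable.

Restrict each observed discrete variable to its observed value. Absorb each observed continuous parent into the offsets of its children and delete those arcs. This does not change $E$. Next, if $X$ has $k\ge2$ continuous parents, introduce hidden partial sums $S_1,\dots,S_{k-1}$, and let $S_0=0$. Given $\boldsymbol d$, use the CPDs

$$S_j\sim Normal(S_{j-1}+a_{\boldsymbol d,j}Y_j,\ \sigma_{\boldsymbol d}^2/k),\qquad X\sim Normal(a_{\boldsymbol d,0}+S_{k-1}+a_{\boldsymbol d,k}Y_k,\ \sigma_{\boldsymbol d}^2/k).$$

This preserves all weights and multiplies $E$ by at most $L$. From now on, $L$ and $E$ refer to the new network.

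Create the following clusters, where the *family* of a variable consists of the variable and its parents.

- Each original variable has a singleton cluster, its *hub*.
- Each discrete variable has its family, joined to the hubs of the members.
- Each original continuous variable $X$ has a path consisting of the cluster $\boldsymbol D$ followed by the families of $S_1,\dots,S_{k-1},X$ (only that of $X$ if $k\le1$). Join $\boldsymbol D$ to the hubs of its members, the family containing $Y_j$ to the hub of $Y_j$, and the last family to the hub of $X$.

Contracting the paths gives the factor graph of a polytree. So the clusters form a forest, and it has the running intersection property. Join one hub of each component to a new empty cluster.

The families of continuous variables have degree at most three. Every other cluster contains at most one continuous variable, and we replace it by a tree of copies of degree at most three. Root the result at a leaf and assign each CPD to its family. We obtain a tree with $\nu=\mathrm{poly}(L)$ clusters. Each has at most two children and at most $L$ discrete instantiations, and each separator has at most one continuous variable. The root has the empty separator.

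Fix a cluster $t$. A *partial hypothesis* $\alpha$ instantiates the discrete variables in the subtree of $t$. A *context* $\beta$ instantiates all other discrete variables, together with those in the separator above $t$. We write $\alpha\sim\beta$ if they agree on the separator, in which case they form a hypothesis of weight $W(\alpha,\beta)$.

A *message* from $t$ is a list of partial hypotheses with positive multipliers $\lambda_\alpha$. It has *error* $\gamma$ if, for every context $\beta$,

$$e^{-\gamma}\sum_{\alpha\sim\beta}W(\alpha,\beta)\ \le\sum_{\text{listed }\alpha\sim\beta}\lambda_\alpha W(\alpha,\beta)\ \le\ e^{\gamma}\sum_{\alpha\sim\beta}W(\alpha,\beta).\tag{6}$$

To form the message from $t$, list all consistent unions of an instantiation of $t$ with one entry from each child's message, and multiply their multipliers. At a leaf, this lists every instantiation with multiplier 1 and has error 0.

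If the children have errors $\gamma_1$ and $\gamma_2$, the new list has error $\gamma_1+\gamma_2$. To see this, fix $\beta$ and the instantiation of $t$. The remaining discrete variables of the two subtrees are disjoint. Apply (6) for the first child with the second child's variables held fixed, and then apply it for the second child with each listed entry of the first held fixed.

To shorten a list, we need to know how $W(\alpha,\beta)$ depends on $\alpha$. Suppose the separator contains a hidden continuous variable $x$. Multiply the CPDs assigned to the subtree and integrate out their hidden continuous variables other than $x$. Do the same for the remaining CPDs. These integrals converge. Indeed, the residuals of the hidden variables form a nonsingular triangular system, so the full precision matrix is positive definite, and each integral uses a principal submatrix of it. We obtain

$$W(\alpha,\beta)=\int c_\alpha e^{-p_\alpha x^2/2+h_\alpha x}\cdot c'_\beta e^{-q_\beta x^2/2+g_\beta x}\,dx,\tag{7}$$

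with $c_\alpha,c'_\beta\ge0$.

The minimum of the subtree's sum of squared residuals, taken over the integrated variables, has the form $p_\alpha x^2-2h_\alpha x+e_\alpha$. It is nonnegative for every $x$. Setting all hidden variables to 0 shows that $e_\alpha\le E$. The same argument applies to the remaining CPDs. Taking discriminants gives the key bounds

$$p_\alpha\ge0,\quad h_\alpha^2\le Ep_\alpha,\qquad q_\beta\ge0,\quad g_\beta^2\le Eq_\beta.\tag{8}$$

The numbers $p_\alpha,h_\alpha,e_\alpha$ come from a Schur complement. They are rationals of length $\mathrm{poly}(L)$, and we compute them exactly from $\alpha$. The constant has the form $c_\alpha=\rho\sqrt{\rho'}\,(2\pi)^{j/2}e^{-e_\alpha/2}$, where $\rho,\rho'$ are computable rationals of length $\mathrm{poly}(L)$ and $|j|\le L$.

We discard the entries with $c_\alpha=0$. For the others, $|\ln c_\alpha|\le\mathrm{poly}(L)+E$. So for any $\eta\in(0,1)$ we can compute a rational $\tilde c_\alpha$ within a factor $e^{\pm\eta}$ of $c_\alpha$, in time polynomial in $L$, $E$ and $\log(1/\eta)$.

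If the separator has no hidden continuous variable, then $W(\alpha,\beta)=c_\alpha c'_\beta$ with $c_\alpha$ of the same form. In that case we set $p_\alpha=h_\alpha=0$.

### 4.3 Pruning by moment matching

The following lemma shows that, in every context, the integral in (7) is locally close to a polynomial of low degree.

**Lemma 7** *Let $E\ge1$, $P_0\ge1$, $H_0^2\le EP_0$, $Q\ge0$ and $G^2\le EQ$. Define*

$$\phi(P,H)=(P+Q)^{-1/2}\exp\frac{(H+G)^2}{2(P+Q)},\qquad\psi=\frac{\phi}{\phi(P_0,H_0)}.$$

*On the real square $|P-P_0|,|H-H_0|\le1/(28E)$ we have $\frac12\le\psi\le2$. For every integer $K\ge1$, the function $\psi$ is within $16\cdot2^{-K}$, on this square, of a polynomial of degree less than $K$ in each variable.*

**Proof:** Put $S=P_0+Q\ge1$ and $\mu=H_0+G$, so that $\mu^2\le2ES$. Let $r=1/(14E)$. For complex $s,t$ with $|s|,|t|\le r$, the function

$$\ln\psi(P_0+s,H_0+t)=-\tfrac12\ln(1+s/S)+\frac{2\mu t+t^2-\mu^2s/S}{2(S+s)}$$

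is analytic. Since $|S+s|\ge S/2$, its modulus is at most

$$r+2\sqrt{2E}\,r+r^2+2Er\le7Er=\tfrac12.$$

This proves the first claim, and shows that $|\psi|\le2$ on the polydisc. By Cauchy's estimate, the Taylor coefficient of $s^it^j$ in $\psi$ has modulus at most $2r^{-i-j}$. For $|s|,|t|\le r/2$, the terms with $\max(i,j)\ge K$ therefore contribute at most $2\sum_{\max(i,j)\ge K}2^{-i-j}\le16\cdot2^{-K}$. ∎

**Proof of Theorem 6:** Let $\eta=\epsilon/(76\nu)$ and $K=\lceil\log_2(16/\eta)\rceil$. We form the messages from the leaves upward and prune each one as follows.

For an entry with $p_\alpha>0$, let $u$ be the integer power of two with $u^2\le p_\alpha<4u^2$. Set $P_\alpha=p_\alpha/u^2$ and $H_\alpha=h_\alpha/u$. Then $1\le P_\alpha<4$, and $|H_\alpha|\le2\sqrt E$ by (8). Place two entries in the same *cell* if they agree on the discrete separator variables and on

$$u,\qquad\lfloor28EP_\alpha\rfloor,\qquad\lfloor28EH_\alpha\rfloor.$$

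An entry with $p_\alpha=0$ has $h_\alpha=0$ by (8). Such entries form one further cell for each instantiation of the separator, and we set $P_\alpha=H_\alpha=0$ for them. Since $p_\alpha$ has polynomial length, $u$ takes only $\mathrm{poly}(L)$ values. Hence there are $\mathrm{poly}(L,E)$ cells.

Within a cell, put $w_\alpha=\lambda_\alpha\tilde c_\alpha$ and $w=\sum_\alpha w_\alpha$. Find nonnegative numbers $w'_\alpha$, at most $K^2$ of them nonzero, such that

$$\sum_\alpha w'_\alpha P_\alpha^iH_\alpha^j=\sum_\alpha w_\alpha P_\alpha^iH_\alpha^j\qquad(0\le i,j<K).\tag{9}$$

This is a system of $K^2$ rational equations that has a nonnegative solution. A basic feasible solution has the required support and can be found in polynomial time [17]. The equation with $i=j=0$ says that $\sum_\alpha w'_\alpha=w$.

Let $\xi$ be the power of two in $(\eta w/(2K^2),\ \eta w/K^2]$. Round each $w'_\alpha$ down to a multiple $w''_\alpha$ of $\xi$. Keep the entries with $w''_\alpha>0$, with the new multipliers $w''_\alpha/\tilde c_\alpha$.

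We now bound the error. Fix a cell and a context $\beta$ that agrees with it. We claim that throughout the cell

$$W(\alpha,\beta)=\kappa\,c_\alpha\,\psi(P_\alpha,H_\alpha),$$

where $\kappa\ge0$ does not depend on $\alpha$ and $\psi$ satisfies the conclusions of Lemma 7. If $p_\alpha=0$, this holds with $\psi=1$. Otherwise the integral (7) equals $c_\alpha c'_\beta\sqrt{2\pi}\,u^{-1}\phi(P_\alpha,H_\alpha)$, with $Q=q_\beta/u^2$ and $G=g_\beta/u$. By (8), the lemma applies with any entry of the cell as $(P_0,H_0)$, which proves the claim.

By (9) and Lemma 7, replacing $w_\alpha$ by $w'_\alpha$ changes $\sum_\alpha w_\alpha\psi(P_\alpha,H_\alpha)$ by at most $2\eta w$. Rounding changes it by at most $2K^2\xi\le2\eta w$. The sum is at least $w/2$, so it changes by a factor in $[1-8\eta,1+8\eta]\subseteq[e^{-16\eta},e^{16\eta}]$. Passing from $c_\alpha$ to $\tilde c_\alpha$ and back costs a further factor $e^{\pm2\eta}$. Summing over the cells, pruning adds at most $18\eta$ to the error in (6).

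At the root, $W(\alpha)=c_\alpha$, and we output $\sum_\alpha\lambda_\alpha\tilde c_\alpha$. This is within a factor $e^{\pm19\nu\eta}=e^{\pm\epsilon/4}$ of the likelihood, and it is 0 if the likelihood is 0. A ratio of two such outputs has relative error at most $\epsilon$.

It remains to bound the running time. A pruned message has at most $K^2$ entries per cell. An unpruned message is at most $L$ times the product of the lengths of the children's messages. So all lists have polynomial length.

Let $\Lambda_t$ be the largest $|\ln\lambda_\alpha|$ in the pruned message from $t$. Every retained $w''_\alpha$ lies in $[\eta w/(2K^2),w]$. It follows that

$$\Lambda_t\le\sum_{\text{children }t'}\Lambda_{t'}+\mathrm{poly}(L,E,\log(1/\epsilon)),$$

so every $\Lambda_t$ is polynomially bounded. Each retained multiplier is an integer of size at most $2K^2/\eta$, times a power of two, divided by $\tilde c_\alpha$. Hence all multipliers have polynomial bit length, and every step takes polynomial time. ∎

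### 4.4 Discussion of the algorithm

Theorem 6 corrects a remark at the end of Section 3 of [10]. That remark asserts, with the full proof omitted, that the hardness results for polytrees survive with polynomially bounded means and inverse variances. The proposed reduction takes logarithms of a Subset Product instance, and the resulting networks have polynomially bounded $E$. By Theorem 6, their posteriors can be computed to any polynomial number of bits in polynomial time. So the assertion fails for approximate inference unless P=NP.

The gap lies in the claimed separation between sums of logarithms. For a target $M$, the guaranteed separation is only about $1/M$, and Subset Product with polynomially bounded $M$ is solved by dynamic programming. The numbered theorems of [10] are not affected. Theorem 5 shows that their idea of using Subset Product does work if the factors are placed in the coefficients around a loop.

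The hardness results show that both restrictions in Theorem 6 are needed. The networks of Theorem 5 have $E=1$, so unless P=NP the theorem does not extend to graphs with one cycle. By Corollary 4(c), under the Exponential Time Hypothesis the dependence on $E$ cannot be reduced to $E^{o(1)}$, even for $\mathcal N_n$ and even at the price of a factor $2^{o(n)}$.

## 5 Discussion and conclusions

We have shown that one time-invariant polytree with fixed parameters captures all of CLG inference for discrete queries, up to exponentially small absolute error. This raises the known NP-hardness for CLG polytrees to $\mathrm P^{\mathrm{NP}}$-hardness for approximation and #P-hardness for high precision, with the evidence as the only input.

We have also located the source of the difficulty. In a polytree, hardness requires offsets or observations that are superpolynomially large compared with the noise. Observations generated by $\mathcal N_n$ itself have $\mathbb E\|Z\|_2^2=3n$, so with high probability they fall in the tractable range. With a single loop, large numbers are no longer needed.

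Some questions remain. We have not optimized the degree of the polynomial in Theorem 6, and we make no claim about the algorithm's practical speed. The best exponent of $E$ is unknown. Finally, Theorem 6 computes polynomially many bits of a posterior but does not decide an exact comparison with a threshold, which would require comparing sums of exponentials exactly.
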